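# Several separating balls in multi-instance classification: an exact algorithm and lower bounds for (min,+) dynamic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carrizosa, Gordillo and Plastria classify bags of vectors in $\mathbb R^d$ by balls of maximum margin. They compute one ball exactly and $p$ balls heuristically. We study the exact problem for fixed $d$ and fixed $p\ge2$. For $n$ integer instances and $m$ positive bags of size at most $b$, we solve it in expected time $n^d+m^\varepsilon(m^{d/2}b^{\lceil d/2\rceil})^p$, up to factors polynomial in $\log n$ and the bit length. For bags of comparable sizes this is at most $n^{p\lceil d/2\rceil+\varepsilon}$, whereas enumeration has exponent $pd$. The algorithm is a (min,+) dynamic program, and it also solves a weighted covering version of the problem. For (min,+) programs solving that version, we prove unconditionally that neither the exponent $pd/2$ of $m$ nor the exponent $p\lceil d/2\rceil$ of $b$ can be lowered. For unrestricted algorithms we prove only a reduction from Hitting Set.

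**Keywords:** Multi-Instance Learning, Spherical Separation, Finite Dominating Set, Dynamic Programming, Lower Bounds.

## 1 Introduction

In multi-instance classification [11], an object is a bag of vectors, called instances, and one instance can make its bag positive. Carrizosa, Gordillo and Plastria [5] declare a bag positive when it meets a ball. They choose the ball by maximizing a margin, the difference between the squared radii of two concentric balls. For $n$ instances in $\mathbb R^d$, they find an optimal ball among $O(n^{d+2})$ candidates.

Their experiments on real data use $p$ balls. For this model they give only a heuristic [5, Section 7.1]: the positive bags are clustered by $k$-means, and one ball is fitted to each cluster. We ask what it costs to optimize the clusters and the balls together, exactly.

### 1.1 Origin of the problem and related work

Later work on spherical multi-instance separation has concentrated on heuristics [14, 21]. For $p\ge2$ and general bags, we know of no exact method with a better exponent than enumeration. The closest results, and the ideas that we borrow, are the following.

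- **Geometric covering:** Covering single points in the plane by $p$ disks from a given family takes time $n^{O(\sqrt p)}$ [17]. Overmars and Yap [19] halve the exponent in Klee's measure problem by using product cells in which each box is undecided in at most one factor. Chan [7] simplifies the subproblems recursively. We use both ideas, but our factors are convex surfaces instead of lines, and our sides are arbitrary polyhedra instead of intervals.

- **Arrangements:** Random sampling and hierarchical cuttings come from [8, 9, 10]. Zones of convex surfaces in hyperplane arrangements, and their cuttings, are treated in [2, 22]. Vertices in arrangements of convex polyhedral surfaces are counted in [3]. We need nested partitions for such arrangements along a convex surface.

- **Hilbert geometry:** Our cells are approximate Macbeath regions, see e.g. [1]. Counting them through a triangulation is suggested by the relation between Hilbert volume and flags in [23].

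- **Lower bounds:** Diochnos, Sloan and Turán [12] use cyclic polytopes to show that multi-instance learning of halfspaces is hard. Chan [6] encodes cliques by boxes. The (min,+) model is that of Jerrum and Snir [15], and the thin-set argument that we apply is due to Gashkov and Sergeev [13], see also [16].

### 1.2 Our approach

Put $h=\lceil d/2\rceil$, and suppose that there are $m$ positive bags of size at most $b$. Ignoring logarithms and bit lengths, one ball has at most $m^db^h$ essentially different positions, so enumeration examines up to $(m^db^h)^p$ tuples. Theorem 5.1 halves the exponent of $m$. For integer data and bags of comparable sizes, the time is $n^{ph+\varepsilon}$. In particular, two balls are then obtained with a smaller exponent than the $d+2$ of [5] for one ball.

Theorem 6.2 shows that this is the limit for (min,+) dynamic programs which, like ours, accept arbitrary weights. It does not apply to unrestricted algorithms. For those, Theorem 6.1 shows that $p$ balls can express any Hitting Set instance with solution size $ph$.

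Section 2 defines the problem and the model. Section 3 builds a finite dominating set, and Section 4 divides it into few groups. The algorithm is given in Section 5 and the lower bounds in Section 6. Section 7 lists what remains open.

## 2 Modeling the problem

The database consists of nonempty positive bags $X_1,\dots,X_m\subset\mathbb Z^d$, the largest having $b$ instances, and a nonempty set $A\subset\mathbb Z^d$, the union of the negative bags. Put $n=|A|+\sum_i|X_i|$ and $[m]=\{1,\dots,m\}$. Coordinates have at most $L$ bits, where $L\ge\log_2n$. General position is not assumed.

The numbers $d\ge1$, $p\ge2$ and $\varepsilon>0$ are constants, and $\tilde O$ hides factors polynomial in $L$. "With high probability" means with probability at least $1-n^{-c}$, for any prescribed constant $c$.

### 2.1 Defining the optimization problem

We look for $p$ pairs of concentric balls whose smallest margin is largest:

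$$
\begin{array}{ll}
\max & \min_{l}\,(r_{-,l}^2-r_{+,l}^2)\\
\text{s.t.} & \forall i\ \ \exists l\ \ \exists x\in X_i:\ \|x-c_l\|^2\le r_{+,l}^2,\\
& \forall l\ \ \forall a\in A:\ \|a-c_l\|^2\ge r_{-,l}^2 .
\end{array}\tag{1}
$$

For one ball this would be Problem (8) of [5]. Given a threshold $t$, we say that a center $c$ *covers* an instance $x$ if

$$\mu(c,x):=\min_{a\in A}\|a-c\|^2-\|x-c\|^2\ \ge\ t.$$

It covers a set of instances if it covers one of them.

Problem (1) has a solution of value at least $t$ iff some $p$ centers together cover all positive bags. Necessity is immediate. For sufficiency, replace any center that covers nothing by a copy of another one. Then let $r_{-,l}$ be the distance from $c_l$ to $A$, and $r_{+,l}$ the distance to the farthest positive instance that $c_l$ covers.

Once an instance and a center are assigned to each bag, maximizing $t$ is a linear program in $pd+1$ variables. Hence the optimum is either $+\infty$ or an attained rational number of $O(L)$ bits. By bisection and rational rounding, Problem (1) reduces to $O(L)$ covering tests with thresholds of $O(L)$ bits. We fix such a threshold $t$.

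### 2.2 Weighted covers and dynamic programs

A *cluster* is a set of positive bags that are all covered by one center. Given a real weight $\omega_K$ for each inclusion-maximal cluster $K$, let

$$\Phi(\omega)=\min\{\omega_{K_1}+\dots+\omega_{K_p}:\ K_1\cup\dots\cup K_p=[m]\}.\tag{2}$$

**Definition 2.1.** *A (min,+) program is a sequence of operations, each taking the minimum or the sum of two weights or earlier results. Its size is the number of operations. It solves (2) if its last result equals $\Phi(\omega)$ for every real $\omega$.*

The program may depend in any way on the database and on $t$. Thus all geometric computation is free in this model.

## 3 A finite dominating set

Put $D=d+1$, so that $h=\lfloor D/2\rfloor$, and $\ell_x(c)=\|x\|^2-2x^\top c$. For $z=(c,w)\in\mathbb R^D$ and each positive instance $x$, define

$$g_x(z)=w-\ell_x(c)-t.$$

Then $c$ covers $x$ iff $g_x(c,w)\ge0$ for $w=\min_{a\in A}\ell_a(c)$.

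Take a cube of side $2^{O(L)}$, centered at the origin, that contains a solution of every feasible subsystem of the inequalities $g_x\ge0$ and $w\le\ell_a(c)$. Let $P$ be the polytope of points of this cube with $w\le\ell_a(c)$ for all $a\in A$.

A point $z$ *covers* bag $i$ if $g_x(z)\ge0$ for some $x\in X_i$. Its *trace* on $I\subseteq[m]$ is the set of bags of $I$ that it covers. The maximal traces on $[m]$ of points of $P$ are exactly the maximal clusters.

**Lemma 3.1.** *In time $\tilde O(n^d)$ one can compute a sequence $C$ of boundary points of $P$, with $O(L)$-bit rational coordinates, whose traces include all maximal clusters. The differences between consecutive traces are listed within the same time.*

**Proof.**
Order points lexicographically, with $w$ first. For each set $G$ of at most $d$ functions $g_x$ with independent gradients, put in $C$ the largest point of $P\cap\{g=0\ \forall g\in G\}$, if this set is nonempty. The point is extreme in a section of $P$ by a flat of positive dimension, so it lies on the boundary of $P$.

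Given a maximal cluster, take a point of $P$ covering it and one covered instance from each of its bags. Let $z$ be the largest point of $P$ with $g_x\ge0$ for these instances. An optimal basis consists of $D$ independent constraints, tight at $z$, that alone give the same optimum. They cannot all have the form $g_x\ge0$, since $w$ would be unbounded. Hence $z\in C$.

Each set with $|G|<d$ needs one linear program, solved with $O(n)$ operations [18], and one scan for the trace. For $|G|=d$, fix $d-1$ of the functions. Their zero set is a plane meeting $P$ in a convex polygon, possibly degenerate. The candidate of each further function is found on its boundary by binary search. Sort these candidates along the boundary. Each inequality $g_x\ge0$ holds on an arc, so one counter per bag gives all changes of trace. This takes time $\tilde O(n)$ for each of the $O(n^{d-1})$ planes. □

We add a positive constant $2^{-O(L)}$ to every $g_x$, small enough that negative values on $C$ stay negative. From now on, covering means $g_x>0$. The traces of the candidates are unchanged, and $2^{-O(L)}\le|g_x(z)|\le2^{O(L)}$ for $z\in C$.

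## 4 Grouping the candidates

Put the functions of each bag in a uniformly random order $g_{i,1},g_{i,2},\dots$. For a point $z$, let $j$ be the first index with $g_{i,j}(z)>0$, and set

$$F_i(z)=\{-g_{i,1},\dots,-g_{i,j-1},\ g_{i,j}\}.$$

If there is no such index, $F_i(z)$ consists of the negatives of all functions of the bag. Let $F_0$ be the $2D$ affine functions whose nonnegativity defines the cube of Section 3, enlarged by a factor of two. For $I\subseteq[m]$, put $F(I,z)=F_0\cup\bigcup_{i\in I}F_i(z)$. If $z\in C$, these functions are positive at $z$, and

$$\|u\|_{I,z}=\max_{g\in F(I,z)}\frac{|\nabla g^\top u|}{g(z)}$$

is a norm.

**Definition 4.1.** *A point $y$ is $(I,\kappa)$-close to $z\in C$ if $1/\kappa\le g(y)/g(z)\le\kappa$ for all $g\in F(I,z)$. A subset of $C$ is $I$-tight if its points are pairwise $(I,4)$-close.*

Close points have $F(I,y)=F(I,z)$ and the same trace on $I$. Hence closeness is symmetric, and its constants multiply along chains. An $I$-tight set is tight for every subset of $I$.

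**Lemma 4.1.** *Let $F$ be a finite set of affine functions, positive at $z$, whose gradients span $\mathbb R^D$. With $O(|F|)$ operations one finds $\beta\subseteq F$, $|\beta|=D$, such that for every $u$,*

$$\max_{g\in F}\frac{|\nabla g^\top u|}{g(z)}\le2^D\max_{g\in\beta}\frac{|\nabla g^\top u|}{g(z)}.$$

**Proof.**
Among the vectors $\nabla g/g(z)$, choose $v_1,\dots,v_D$ in turn, each farthest from the span of the previous ones. Write any of the vectors as $\sum_j\xi_jv_j$. In the $j$-th Gram–Schmidt direction, no vector has a component of larger absolute value than $v_j$. Therefore $|\xi_j|\le1+\sum_{i>j}|\xi_i|$, and $\sum_j|\xi_j|<2^D$. □

For $z\in C$, apply this lemma to $F(I,z)$. The *box* with center $z$ and *basis* $\beta$ is

$$Q=\{y:\ |g(y)/g(z)-1|\le2^{-D-1}\ \ \forall g\in\beta\}.$$

Points $y\in Q$ satisfy $\|y-z\|_{I,z}\le1/2$, so they are $(I,2)$-close to $z$. Points $y\notin Q$ satisfy $\|y-z\|_{I,z}>2^{-D-1}$.

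To *split* a subset of $C$ by $I$, we repeatedly choose a remaining point and remove, as one part, all remaining points in its box.

**Lemma 4.2.** *An $I$-tight set meets $O(1)$ parts of any split by $I$.*

**Proof.**
Fix a point $y$ of the tight set. If the part with center $z$ meets the set, then $z$ is $(I,8)$-close to $y$. Thus $\|z-y\|_{I,y}\le7$ and $\|\cdot\|_{I,z}\le8\|\cdot\|_{I,y}$. Any later center $z'$ lies outside the box of $z$, so $\|z'-z\|_{I,y}>2^{-D-4}$. Comparing volumes of balls in the norm $\|\cdot\|_{I,y}$ bounds the number of such centers. □

We shall use a standard consequence of the upper bound theorem. A $D$-polytope with $f$ facets has a triangulation, without new vertices, into $O(f^{\lfloor D/2\rfloor})$ simplices (see [9]).

**Lemma 4.3.** *With high probability, for every $I$ with $|I|\le d$, the set $C$ is a union of $\tilde O(b^h)$ $I$-tight sets.*

**Proof.**
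For a suitable $\lambda=O(\log n)$, the following holds with high probability.

(∗) For all $i$, all $k\ge1$ and all $v\in\mathbb R^D$: if none of $g_{i,1},\dots,g_{i,k}$ is positive at $v$, then fewer than $\lambda$ functions $g_{i,j}$ with $j\le2k$ are positive at $v$.

Indeed, fix $i$, $k$ and the set of functions of the bag that are positive at $v$. There are $n^{O(1)}$ choices. Condition on the set of functions in the first $\min(2k,|X_i|)$ positions. If at least $\lambda$ of them are positive, these all avoid the first $k$ positions with probability at most $2^{-\lambda}$.

Let $z\in C$ and $i\in I$. If $z$ does not cover bag $i$, put $k_i=|X_i|$. Otherwise let $k_i$ be the largest of $0,1,2,4,\dots$ below the first positive index, which is then at most $\max(1,2k_i)$. There are $\tilde O(1)$ vectors $(k_i)$, and we treat each separately.

The candidates with a given vector lie in the polytope defined by $F_0$ and by $g_{i,j}\le0$ for $i\in I$, $j\le k_i$. Triangulate it into $O(b^h)$ simplices. For a simplex $\sigma$, call the following functions *special*:

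- its barycentric coordinates;
- those $g_{i,j}$ with $i\in I$ and $k_i<j\le\max(1,2k_i)$ that are positive at a vertex of $\sigma$.

By (∗), there are $O(\lambda)$ special functions. Their values on $C$ are rationals of $O(L)$ bits.

Classify the candidates in $\sigma$ by the sign of each special function $g$ and, when it is nonzero, by $\lfloor\log_2|g|\rfloor$. The class is determined by the position relative to $O(\lambda L)$ hyperplanes, so there are $\tilde O(1)$ classes. Each function of $F(I,z)$ is either special up to sign or nonnegative on $\sigma$. In the second case it is a nonnegative combination of barycentric coordinates. In both cases it varies by a factor of at most two on the class of $z$. □

The next theorem passes from $d$ bags to any number. Because the candidates lie on a convex surface, the exponent is $d$ and not $D$.

**Theorem 4.1.** *Let $(\alpha,W)=(d,b^h)$ or, if $d\ge2$, let $(\alpha,W)=(d-h,n^h)$. With high probability, for every $I\subseteq[m]$, the set $C$ is a union of $\tilde O((|I|+1)^\alpha W)$ $I$-tight sets.*

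**Proof.**
We may assume $I\ne\emptyset$. Consider first $(\alpha,W)=(d,b^h)$.

For each bag $i$, fix a split of $C$ by $\{i\}$, and let $\beta_i(z)$ be the basis of the part containing $z$. By Lemmas 4.2 and 4.3,

$$(\beta_i(z))_{i\in I'}\ \text{ takes }\tilde O(b^h)\text{ values on }C,\quad\text{whenever }|I'|\le d.\tag{3}$$

Fix $z\in C$. It is $(\{i\},2)$-close to the center of its part, so $\beta_i(z)$ bounds the norm $\|\cdot\|_{\{i\},z}$ as in Lemma 4.1, with factor $2^{D+2}$. Applying Lemma 4.1 to $\bigcup_{i\in I}\beta_i(z)$ gives functions $g_1,\dots,g_D$ with

$$\|u\|_{I,z}\le2^{2D+2}\max_j|\nabla g_j^\top u|/g_j(z).$$

Put $\delta=2^{-2D-5}$. Choose integers $e_j$, with $|e_j|=O(L)$, such that $z$ is interior to the parallelepiped

$$Q'=\{y:\ (1+\delta)^{e_j}\le g_j(y)\le(1+\delta)^{e_j+2},\ j=1,\dots,D\}.$$

On $Q'$ we have $|g_j(y)/g_j(z)-1|\le3\delta$. Hence all its points are $(I,2)$-close to $z$.

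We claim that $Q'$ has a face of positive dimension, with affine hull $\phi$, that contains the lexicographically smallest or largest point of $P\cap\phi$. Since $z$ is a boundary point of $P$, the set $Q'$ meets $P$ and is not contained in it.

1. Suppose that some vertex of $Q'$ lies in $P$. Then an edge joins a vertex in $P$ to one outside $P$. This edge contains an endpoint of the intersection of its line with $P$.
2. Otherwise, take a face of least dimension that meets $P$. The convex set $P\cap\phi$ meets this face and avoids its relative boundary, so it lies inside the face.

Call the point so obtained the *anchor* of $z$. Candidates with the same anchor form an $I$-tight set.

The flat $\phi$ is given by at most $D-1=d$ equations $g=(1+\delta)^e$. Their functions come from the bases $\beta_i(z)$ of at most $d$ bags of $I$. By (3), there are $\tilde O(|I|^db^h)$ such flats, and each gives at most two anchors. This proves the first bound.

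For the second bound, consider each power of two $s\le2n$. Before drawing the orders, cut every bag $X_i$ into $\lceil|X_i|/s\rceil$ pieces of size at most $s$. The induced orders are uniform, so the first bound holds, with high probability, for all these systems of pieces. The set $F_i(z)$ is contained in the union of the corresponding sets for the pieces of $X_i$. Thus tightness for the pieces implies tightness for the bag. Given $I$, choose $n/|I|\le s<2n/|I|$. Its bags have at most $2|I|$ pieces, and we obtain $\tilde O(|I|^ds^h)=\tilde O(|I|^{d-h}n^h)$ sets. □

## 5 An exact algorithm in fixed dimension

Fix either pair $(\alpha,W)$ of Theorem 4.1, and put $\Gamma=m^{\alpha/2}W$. In both cases $\alpha\ge1$ and $W\ge b$.

**Theorem 5.1.** *Fix $d\ge1$, $p\ge2$ and $\varepsilon>0$. Let $\Gamma=m^{d/2}b^h$ or, if $d\ge2$, $\Gamma=m^{(d-h)/2}n^h$. For integer data:*

1. *A randomized algorithm, which is always correct, solves Problem (1) or detects that it is unbounded in expected time $\tilde O(n^d+m^\varepsilon\Gamma^p)$.*
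2. *For every threshold of $O(L)$ bits at which a cover exists, (2) is solved by a (min,+) program of size $\tilde O(m^\varepsilon\Gamma^p)$.*

**Remark 5.1.** *The time is $\tilde O(n^{ph+\varepsilon})$ if $mb=O(n)$, and $\tilde O(n^{pd/2+\varepsilon})$ if $b=O(1)$. For $d\ge2$ and arbitrary bag sizes it is $\tilde O(n^{p(d+h)/2+\varepsilon})$.*

The proof occupies this section. The time bounds assume that the high-probability events occur.

### 5.1 Tables of traces

Writing traces in full would cost an extra factor of $m$, so we share their pieces. The *table* of $I$ contains a list for each dyadic interval $Z$ of bag indices that meets $I$. The list holds the distinct traces of candidates on $Z\cap I$. Each entry points to its restrictions to the two halves of $Z$. A trace on $I$ is named by the first candidate that has it.

By Theorem 4.1, the list of $Z$ has $\tilde O(|Z\cap I|^\alpha W)$ entries. Intervals of equal length are disjoint and $\alpha\ge1$, so the table has size $\tilde O((|I|+1)^\alpha W)$. Within this time, working from short intervals to long ones, we can do either of the following:

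- find all traces that contain a given subset of $I$;
- build the table of a given $I'\subseteq I$, together with the restriction map, by sorting pairs of pointers to merge equal entries.

The table of $[m]$ is built by the same sorting in time $\tilde O(n^d)$, since each change of one bag in Lemma 3.1 affects $O(\log n)$ intervals. Entries that belong to no candidate are discarded. We then keep one candidate for each trace on $[m]$, so that $|C|=\tilde O(m^\alpha W)$.

### 5.2 A tree of candidates

Fix an even integer $q\ge\alpha/\varepsilon$ and put $\rho=m^{1/q}$. Then $\rho^\alpha\le m^\varepsilon$.

**Lemma 5.1.** *There is a randomized construction of a tree of depth $q$ whose root is $C$ and in which the children of each node partition it. Each node $V$ has disjoint sets of bags $I(V)$ and $N(V)$, which satisfy:*

1. *No point of $V$ covers a bag of $N(V)$, and all its points cover every bag outside $I(V)\cup N(V)$. At the root $I(V)=[m]$, and at the leaves $I(V)=\emptyset$. A child $V'$ has $I(V')\subseteq I(V)$ and $N(V)\subseteq N(V')\subseteq N(V)\cup I(V)$.*

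*With high probability, the construction takes time $\tilde O(\rho^\alpha\Gamma^2)$, and at every depth $j$:*

2. *$|I(V)|\le m/\rho^j$.*
3. *For every $J\subseteq[m]$, there are $\tilde O((\rho^j+|J|)^\alpha W)$ pairs $(V,\theta)$ in which $\theta$ is the trace on $J$ of a point of $V$.*

**Proof.**
For $j=1,\dots,q$, draw a set $R_j$ containing each bag independently with probability $\min(1,\lambda\rho^j/m)$, for a large enough $\lambda=O(\log n)$. The children of a node $V$ of depth $j-1$ are the parts of its split by $R_j\cap I(V)$.

Say that a bag *crosses* a box if some, but not all, points of the box cover it. For a child $V'$, let $I(V')$ be the set of bags of $I(V)$ that cross its box. Obtain $N(V')$ by adding to $N(V)$ the bags of $I(V)$ that no point of the box covers, and store only this difference. No bag used in the split crosses the box, and $R_q=[m]$. Property 1 follows.

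Condition on the orders and on the tree down to depth $j-1$. A candidate and $D$ functions determine a node $V$ and a possible box, so there are $n^{O(1)}$ such pairs. If more than $m/\rho^j$ bags of $I(V)$ cross the box, then $R_j$ misses them all with probability at most $e^{-\lambda}$. This proves property 2. Chernoff's bound also gives $|R_j|=O(\lambda\rho^j)$ and $|R_j\cap I(V)|=O(\lambda\rho)$.

Apply Theorem 4.1 to $J\cup R_1\cup\dots\cup R_j$. Each tight set has a single trace on $J$. By Lemma 4.2, it meets $O(1)$ children of any node of depth less than $j$. Since $q$ is constant, it meets $O(1)$ nodes of depth $j$. This proves property 3.

Theorem 4.1 and Lemma 4.2 also show that a node has $\tilde O(\rho^\alpha W)$ children. Testing candidates against boxes therefore costs $\tilde O(|C|\rho^\alpha W)=\tilde O(\rho^\alpha\Gamma^2)$. One bag is classified against one box in time $\tilde O(b)$, by evaluation at the vertices and one linear program. Hence the boxes and sets of depth $j$ cost

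$$\tilde O\big(\rho^{j\alpha}W\cdot bm/\rho^{j-1}\big)\le\tilde O(\rho\,m^\alpha W^2)=\tilde O(\rho\,\Gamma^2).\qquad\square$$

### 5.3 Main step of the algorithm

Give each candidate a weight in $\mathbb R\cup\{+\infty\}$. For $T,J\subseteq[m]$, let

$$\Psi_k(T,J)[\theta_1,\dots,\theta_k]$$

be the least total weight of candidates $z_1,\dots,z_k$ that together cover $T$ and have traces $\theta_1,\dots,\theta_k$ on $J$. An empty minimum is $+\infty$. Our goal is the single number $\Psi_p([m],\emptyset)$.

Call the nodes of depth $q/2$ *middle nodes*. Each middle node $S$ has $|I(S)|\le\sqrt m$. If $z_1\in S$, then $z_1,\dots,z_k$ cover $T$ iff they cover $T\cap I(S)$ and $z_2,\dots,z_k$ cover $T\cap N(S)$. The algorithm handles the second condition recursively and the first by a pass through the subtree of $S$.

**Algorithm 5.1.** *Computation of the array $\Psi_k(T,J)$, for $k\ge2$.*

1. *Descend to the middle nodes, building the table of $J\cup I(V)$ at each node $V$.*

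2. *For each middle node $S$, compute $\Psi^S=\Psi_{k-1}(T\cap N(S),J\cup I(S))$.*

   *If $k\ge3$, use a recursive call. If $k=2$, compute $\Psi^V=\Psi_1(T\cap N(V),J\cup I(V))$ at every node of the descent. At the root it lists the weights. For a child $V'$ of $V$,*
$$\Psi^{V'}[\eta']=\min\{\Psi^V[\eta]:\ \eta\cap(J\cup I(V'))=\eta',\ \ \eta\supseteq T\cap(N(V')\setminus N(V))\}.\tag{4}$$

3. *Consider each middle node $S$, each trace $\theta$ on $J$ occurring in $S$, and each choice of traces $\eta_3,\dots,\eta_k$ on $J\cup I(S)$. Put $T_0=(T\cap I(S))\setminus(\eta_3\cup\dots\cup\eta_k)$.*

   *For a node $V$ of the subtree of $S$ and a trace $\eta$ on $I(V)$, let $E_V[\eta]$ be the least weight of a point of $V$ that has trace $\theta$ on $J$ and covers $(T_0\cap I(V))\setminus\eta$. Compute these values upwards, visiting only nodes in which $\theta$ occurs. At a leaf there is nothing to cover. Elsewhere,*
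$$E_V[\eta]=\min\{E_{V'}[\eta\cap I(V')]:\ V'\text{ a child of }V,\ \ \eta\supseteq T_0\cap(N(V')\setminus N(V))\}.\tag{5}$$

4. *For each choice in Step 3 and each trace $\eta_2$ on $J\cup I(S)$, form*
$$E_S[\eta_2\cap I(S)]+\Psi^S[\eta_2,\dots,\eta_k].$$
   *Keep the least such value for each output index $(\theta,\eta_2\cap J,\dots,\eta_k\cap J)$.*

**Proof of Theorem 5.1.**
By property 1, $N(V')\setminus N(V)\subseteq I(V)$. So a trace on $I(V)$ determines whether these bags are covered, which gives (4).

A point of $V'$ covers none of these bags, and it covers all other bags of $I(V)\setminus I(V')$. This gives (5). The observation preceding the algorithm justifies Step 4.

Every call has $|J|\le p\sqrt m$. Restricting the table of $[m]$ to $J$, and then sorting, lists all pairs $(V,\theta)$ in time $\tilde O(\Gamma^2)$.

*The descent.* There are $\tilde O(\rho^{j\alpha}W)$ nodes of depth $j\le q/2$. Each needs a constant number of operations on the table of its parent, which involves $O(m/\rho^{j-1})$ bags. One depth therefore costs

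$$\tilde O\big(\rho^{j\alpha}W\cdot(m/\rho^{j-1})^\alpha W\big)=\tilde O(\rho^\alpha\Gamma^2).\tag{6}$$

The same count lets us build the tables of all sets $I(V)$ in advance.

*The ascents.* For $j>q/2$ we have $|J|=O(\rho^j)$. By property 3, there are $\tilde O(\rho^{j\alpha}W)$ pairs $(V',\theta)$ of depth $j$. In (5), each needs a constant number of operations on the table of $I(V)$, where $V$ is the parent. So (6) also bounds the total cost of one ascent for every pair $(S,\theta)$, whatever the sets $T_0$ are. Reading the leaves and forming these sets adds $\tilde O(|C|+\Gamma\sqrt m)=\tilde O(\Gamma^2)$.

There are $\tilde O(\Gamma)$ traces on $J\cup I(S)$, so each pair $(S,\theta)$ needs $\tilde O(\Gamma^{k-2})$ ascents. Step 3 thus costs $\tilde O(\rho^\alpha\Gamma^k)$. There are $\tilde O(\Gamma)$ pairs $(S,\theta)$, so Step 4 costs $\tilde O(\Gamma^k)$.

*The recursion.* For $k\ge3$ there are $\tilde O(\Gamma)$ recursive calls, each prepared in time $\tilde O(m)\le\tilde O(\Gamma^2)$. By induction, the whole call costs $\tilde O(\rho^\alpha\Gamma^k)$.

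With zero weights, the result decides whether a cover exists, and tracing back the minima finds one. Correctness uses only property 1, which always holds, so we may restart whenever the time bound is exceeded. Lemma 3.1 and the bisection of Section 2.1 now prove part 1.

For part 2, give weight $\omega_K$ to the candidate whose trace is the maximal cluster $K$, and weight $+\infty$ to all others. Weights are combined only by minima and sums, in an order that does not depend on them. Eliminating the constants $+\infty$ leaves the required program. □

## 6 Lower bounds

### 6.1 A reduction from Hitting Set

Let $\gamma(s)=(s,s^2,\dots,s^{2h-1})$, with a zero appended if $d$ is even. For $M\ge h$, put the negative instances at $\gamma(1),\gamma(3),\dots,\gamma(2M+1)$. Call $\gamma(2),\gamma(4),\dots,\gamma(2M)$ the *sites*. The next lemma is a version, for balls, of the neighborliness of the moment curve.

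**Lemma 6.1.** *For any $h$ sites there is a center $c$ with $\mu(c,x)\ge1$ at all of them. No center has $\mu(c,x)>0$ at $h+1$ sites.*

**Proof.**
Put $\varphi(s)=\|\gamma(s)\|^2$. As $c\in\mathbb R^d$ and $r\in\mathbb R$ vary, the functions $\|\gamma(s)-c\|^2-r$ are exactly the functions $\varphi-f$ with $f$ a polynomial of degree at most $2h-1$. The polynomial $\varphi$ has nonnegative coefficients and contains the term $s^{2h}$. Thus $\varphi^{(2h)}\ge(2h)!$ on $s\ge0$.

Given site parameters $s_1,\dots,s_h$, let $f$ interpolate $\varphi$ and $\varphi'$ at them. Hermite's remainder formula gives

$$\varphi(s)-f(s)\ge\prod_j(s-s_j)^2\qquad(s\ge0).$$

The left side vanishes at the chosen sites and is at least $1$ at every positive odd integer. This proves the first claim.

If $\mu(c,x)>0$ at $h+1$ sites, take $r$ slightly below $\min_a\|a-c\|^2$. The corresponding function $\varphi-f$ has at least $2h+2$ positive zeros. By Rolle's theorem, $\varphi^{(2h)}$ has a positive zero, a contradiction. □

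**Theorem 6.1.** *Given $m$ nonempty subsets of $[M]$, with $M\ge ph$, one can construct a database with $m$ positive bags of size $M$, with $M+1$ negative instances and with $O(\log M)$-bit coordinates. Its optimal value in (1) is at least $1$ if some $ph$ elements meet all the subsets, and at most $0$ otherwise.*

**Proof.**
Replace each subset by its sites. Pad each bag with points of $A$, at which $\mu\le0$ for every center. Then apply Lemma 6.1. □

**Remark 6.1.** *Put $k=ph$ and let $\delta>0$. An $\tilde O(n^{k-\delta})$ algorithm for bags of equal size would find hitting sets of size $k$ in time $M^{k-\delta}(m\log M)^{O(1)}$. Such a reduction used to yield a lower bound under the Strong Exponential Time Hypothesis, as in [20]. That hypothesis has since been reported refuted (see [4, Section 1.3]), and we do not use it.*

### 6.2 Unconditional bounds for dynamic programs

We first need a graph with many cliques, no large complete bipartite subgraph, and a short description.

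**Lemma 6.2.** *Fix $k\ge2$, let $M$ be large and put $s=\lceil6\ln M\rceil$. There is a $k$-partite graph, each part a copy of $[M]$, with $\Omega(M^k)$ cliques of size $k$, such that between any two parts:*

1. *the non-edges form a union of $s^2$ rectangles $U\times U'$;*
2. *there is no complete bipartite subgraph with $s$ vertices on each side.*

**Proof.**
Choose all rectangles independently, putting each vertex in the corresponding side with probability $1/s$. A pair is an edge with probability $(1-s^{-2})^{s^2}\ge1/4$. Different pairs of parts are independent, so the expected fraction of $k$-tuples that are cliques is at least $c_0=4^{-k^2}$. This fraction is therefore at least $c_0/2$ with probability at least $c_0/2$.

A rectangle meets a given product of two $s$-sets with probability at least $(1-1/e)^2>1/3$. So condition 2 fails with probability at most $k^2M^{2s}(2/3)^{s^2}$, which tends to zero. □

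**Theorem 6.2.** *Fix $d\ge1$ and $p\ge2$. For every large $M$ there are two databases, each with a threshold at which a cover exists and with all numbers integers of $O(\log M)$ bits, as follows.*

1. *In the first, $m=O(\log^2M)$, $b\le2M$, $|A|=O(M)$ and $t=1$. Every (min,+) program solving (2) has size at least $M^{ph}/(\log M)^{O(1)}$.*
2. *In the second, $m=O(M^2)$, $b\le4$, $|A|=p$ and $t<0$. Every (min,+) program solving (2) has size at least $M^{pd}/(\log M)^{O(1)}$.*

*Consequently, neither $pd/2$ nor $ph$ can be lowered in the bound $\tilde O(m^{pd/2+\varepsilon}b^{ph})$ of Theorem 5.1, part 2.*

**Proof.**
Take the graph of Lemma 6.2, with $k=ph$ in the first case and $k=pd$ in the second. Divide its parts into $p$ groups of equal size. A *choice* $u$ for a group selects a vertex $u_j$ in each part $j$ of that group.

In each case, we shall write the non-edges as a union of rectangles with sides in a family $\mathcal U$ of subsets of $[M]$. For all $v\ne v'$, some member of $\mathcal U$ will contain $v$ but not $v'$. We shall construct a set of instances $Y_{j,U}$ for each part $j$ and each $U\in\mathcal U$. Each group will also have some sets of instances called *guards*, and a center $c(l,u)$ for each choice $u$ of group $l$. Two properties are required.

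- **(A)** The center $c(l,u)$ covers $Y_{j,U}$ iff $j$ is in group $l$ and $u_j\notin U$. It covers a guard iff the guard belongs to group $l$.
- **(B)** If a center covers all guards of group $l$, then some $c(l,u)$ covers every guard and every set $Y_{j,U}$ that this center covers.

*First construction.* Let $\mathcal U$ contain the sides of the rectangles of Lemma 6.2, together with the sets obtained by fixing one binary digit. Use Lemma 6.1 with $kM$ sites, one for each vertex, and $t=1$. Let $Y_{j,U}$ consist of the sites of part $j$ outside $U$. The guards of a group are its $h$ whole parts.

Let $c(l,u)$ cover the $h$ chosen sites. It covers no other site, which gives (A). A center covering all $h$ guards covers exactly one site in each and no further site, which gives (B).

*Second construction.* Let $\mathcal U$ consist of the singletons, and regard each non-edge as a rectangle. Put $H=100M^2$, $t=-H^2$ and $A=\{o_1,\dots,o_p\}$, where $o_l=(10Hl,0,\dots,0)$. Associate the $d$ parts $j$ of group $l$ with the coordinate vectors $\mathbf e_j$. For integers $|v|\le5M$, define

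$$x_j^{\pm}(v)=o_l\pm(H+v)\,\mathbf e_j .$$

If a center $o_l+\xi$ covers this instance, then

$$\pm\xi_j\ \ge\ v-\frac{v^2}{2(H+v)}.\tag{7}$$

The converse holds when $o_l$ is a nearest negative instance. The fraction in (7) lies in $[0,1/2)$.

The guards of group $l$ are the singletons $\{x_j^+(3)\}$ and $\{x_j^-(-3M)\}$. Put

$$Y_{j,\{v\}}=\{x_j^+(3v+2),\ x_j^-(-3v+2)\},\qquad c(l,u)=o_l+3u.$$

By (7), a center covering all these guards has $5/2<\xi_j<3M+1/2$ for every $j$. In this range $\|\xi\|\le H$, so $o_l$ is the nearest negative instance. Instances of other groups are at distance at least $7H$ and are not covered. The set $Y_{j,\{v\}}$ is covered if $|\xi_j-3v|\ge2$, and is not covered if $|\xi_j-3v|\le3/2$. This proves (A). Taking $3u_j$ nearest to $\xi_j$ proves (B).

*The positive bags.* In both cases we take:

- every guard;
- $Y_{j,U}\cup Y_{j',U'}$, for each rectangle $U\times U'$ of non-edges between parts $j$ and $j'$;
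- the union of $Y_{j,U}$ with one guard of a group not containing $j$, for each $j$ and $U$.

The stated bounds on $m$ and $b$ hold.

Let $K(l,u)$ be the set of bags covered by $c(l,u)$. For distinct choices $u,u'$ of a group, the bags of the third kind show that neither of $K(l,u)$ and $K(l,u')$ contains the other. By (B), any cluster containing $K(l,u)$ is contained in some $K(l,u')$. Hence the $K(l,u)$ are distinct maximal clusters.

By (A), $p$ of them cover all bags iff there is one for each group and the chosen vertices form a clique. Let $\mathcal V$ be the set of incidence vectors of these covers, indexed by the maximal clusters. Then $|\mathcal V|=\Omega(M^k)$.

*Thinness.* Put $\tau=s^k$. Suppose that $\mathcal X+\mathcal Y\subseteq\mathcal V$, for nonempty sets $\mathcal X,\mathcal Y$ of nonnegative integer vectors. We claim that

$$\min(|\mathcal X|,|\mathcal Y|)\le\tau.\tag{8}$$

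Every vector of $\mathcal V$ uses each group once. So all vectors of $\mathcal X$ use the same groups, and those of $\mathcal Y$ use the remaining ones. If both sets had more than $s^k$ elements, each would use more than $s$ vertices of some part. All pairs of these vertices from the two parts would be edges, contradicting Lemma 6.2.

*Counting operations.* Each input or result $R$ of a program has the form $\min_{v\in\mathcal V_R}v^\top\omega$, for a finite set $\mathcal V_R$ of nonnegative integer vectors. A minimum forms the union of two such sets, and a sum forms their Minkowski sum.

If the program solves (2), its last set has the same convex hull as the multiplicity vectors of all covers. Consider the face of this hull on which only the clusters $K(l,u)$ have nonzero coordinates. It is the convex hull of $\mathcal V$. Since $\mathcal V$ consists of 0/1 vectors, these are all its vertices and all its integer points.

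Delete from every $\mathcal V_R$ the vectors that use other clusters. This commutes with unions and sums, and the last set becomes exactly $\mathcal V$.

Call $R$ *large* if $|\mathcal V_R|>\tau$, and *small* otherwise. Inputs are small and the output is large. Given $v\in\mathcal V$, walk backwards from the output, maintaining

$$v=v_0+v',\qquad v_0\in\mathcal V_R,\qquad\mathcal V_R+v'\subseteq\mathcal V,$$

with $v'=0$ at first. At a minimum, move to a large operand containing $v_0$, if there is one. At a sum, write $v_0$ as a sum of vectors of the two operands. If an operand is large, move to it and add the other summand to $v'$.

The walk stops at a large $R$. There, $v_0$ belongs to a small operand or is a sum of vectors from two small operands. This leaves at most $2\tau^2$ possibilities for $v_0$. By (8), there are at most $\tau$ possibilities for $v'$. Each operation thus accounts for at most $2\tau^3$ vectors of $\mathcal V$, and the program has size $\Omega(M^k/s^{3k})$. □

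## 7 Conclusions and extensions

For fixed $d$ and $p\ge2$, integer data and bags of comparable sizes, $p$ separating balls of maximum margin can be computed in expected time $\tilde O(n^{p\lceil d/2\rceil+\varepsilon})$. For (min,+) programs solving the weighted problem, the exponents of the number of bags and of their size are both optimal.

Theorem 6.2 does not cover algorithms that subtract, branch on the weights, or solve only the unweighted problem. Algebraic cancellation has recently improved many exponents [4], and it may help here too. Any polynomial gain for bags of equal size would pass to Hitting Set by Theorem 6.1.

Within the (min,+) model, our examples treat two extremes: few large bags and many small ones. We do not know whether the bound is tight for every ratio of $m$ to $b$. For $d\ge2$ and bags of very different sizes, the optimal exponent in $n$ lies between $ph$ and $p(d+h)/2$, and determining it remains open.
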